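# On the Optimal Convergence Rates of Unstable Reinforcement Learning Problems with Noisy Modes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Zhang et al. model the cost of an unstable reinforcement learning problem over horizon $T$ as a sum of $m$ geometric series. The ratios of these series, called modes, are smooth strongly convex functions of the policy. They argue that descent on the logarithm of the cost remains fast when each rollout perturbs the modes by small independent noise. We determine the limits of all algorithms in this model, for $T\ge 2m$ and a fixed noise level, when a rollout reveals its stage costs and their gradients.

For fixed $m$ and $N\ge T^{2m}$ rollouts, the minimax squared distance to the optimal policy is $\Theta(T^{2m-2}/N)$. The minimax error in minimizing the largest mode is $\Theta(N^{-1/p_m})$, where $p_m=1,3,4,6,8,\dots$. In the worst case over $m\le T/2$, reaching twice the optimal cost takes $\exp(\widetilde\Theta(\sqrt T))$ rollouts. Thus no mapping of the loss gives a guarantee polynomial in both $T$ and $m$. The lower bounds use scalar policies, quadratic modes and Gaussian noise. The upper bounds count rollouts and assume exact computation.

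## 1 INTRODUCTION

Under an unstable policy, the finite-horizon cost grows exponentially with the horizon, and gradient descent needs a very small learning rate. Zhang et al. (2023) address this by taking the logarithm of the cost. In their stochastic model (Assumption E.4), they bound the variance of the mapped gradient, to leading order in the noise, by $O(T^4)$ for any number of modes (Lemma E.6). They also assert almost sure convergence to the optimal policy (Theorem E.9).

We ask how good a guarantee in this model can be. The obstruction is that a cost does not say which mode produced which term. Modes of equal weight are observed without labels, and two collections of $r$ nearby modes can agree in every symmetric statistic of degree below $r$. Yet a long horizon makes a difference of order $1/T$ between them matter.

We turn this observation into lower bounds for every adaptive algorithm. We match them by averaging the characteristic polynomial of the noisy modes, which is unbiased for any independent zero-mean noise. We also show that the convergence assertion in Theorem E.9 is false.

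## 2 SETTING AND MAIN RESULTS

Let $\mathcal B$ be the closed unit ball of $\mathbb R^n$. Given weights $d_k>0$, define

$$S(x)=\sum_{t=0}^Tx^t,\qquad V_T(\theta)=\sum_{k=1}^m d_kS(\phi_k(\theta)),\qquad F(\theta)=\max_k\phi_k(\theta).$$

Let $\theta_*$ minimize $V_T$ on $\mathcal B$, and let $F_*=\min_{\mathcal B}F$. A policy is stabilizing if $F(\theta)<1$. Throughout, $T\ge2m$. The following assumptions are those used in Appendix E of Zhang et al., imposed on all of $\mathcal B$ and with the noise conditions made explicit.

**Assumption 2.1.** Each $\phi_k:\mathcal B\to[\underline C,\overline C]$ is $\alpha$-strongly convex, $L_1$-smooth and $L_2$-Lipschitz, where $\underline C,\alpha>0$.

**Assumption 2.2.** A rollout at $\theta$ draws $\hat a_k=\phi_k(\theta)+\xi_k$ and $\hat g_k=\nabla\phi_k(\theta)+\zeta_k$. It returns

$$c_t=\sum_kd_k\hat a_k^t,\qquad \nabla c_t=t\sum_kd_k\hat a_k^{t-1}\hat g_k\qquad(0\le t\le T).$$

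The pairs $(\xi_k,\zeta_k)$ are i.i.d. over modes and rollouts and have mean zero. Both $\mathbb E\xi_k^2$ and $\mathbb E\|\zeta_k\|^2$ are at most $\sigma^2$, and $\xi_k$ has no atoms.

An algorithm knows $m$, $T$ and the constants above. It makes $N\ge1$ adaptive, possibly randomized, queries and outputs $\hat\theta\in\mathcal B$. This covers vanilla, normalized and log-mapped policy gradient, which use only $v_T=\sum_tc_t$ and its gradient. We call an algorithm *$\Lambda$-accurate* on a class if, on each instance, $V_T(\hat\theta)\le\Lambda V_T(\theta_*)$ with probability at least $2/3$.

Our lower bounds hold on the subclass $\mathcal H_m$ in which:

- $n=1$, all $d_k=1$, and a stabilizing policy exists;
- each $\phi_k$ is $\theta^2$ plus an affine function, with $\frac14\le\phi_k\le4$ and $|\phi_k'|\le4$;
- $(\xi_k,\zeta_k)\sim\mathcal N(0,\sigma^2I_2)$ for a known $\sigma\in(0,1]$.

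Positive constants $c,C$ may depend on $m$ and on the constants in the assumptions. They never depend on $n$, $T$, $N$ or the weights. Assumptions 2.1 and 2.2 are in force in all three theorems.

**Theorem 2.3 (Distance to the optimum).**

*(a) Some algorithm has $\mathbb E\|\hat\theta-\theta_*\|^2\le CT^{2m-2}/N$ on every instance.*

*(b) If $N\ge T^{2m}$, every algorithm has $\mathbb E\|\hat\theta-\theta_*\|^2\ge cT^{2m-2}/N$ on some instance in $\mathcal H_m$.*

Coarser goals have different exponents. Put $p_1=1$, $p_2=3$, and $p_m=2m-2$ for $m\ge3$.

**Theorem 2.4 (Growth rate and cost).**

*(a) Some algorithm has $\mathbb E F(\hat\theta)-F_*\le CN^{-1/p_m}$ on every instance. For equal weights and fixed $\Lambda>m$, it is $\Lambda$-accurate with $C_\Lambda T^{p_m}$ rollouts.*

*(b) Every algorithm has $\mathbb E F(\hat\theta)-F_*\ge cN^{-1/p_m}$ on some instance in $\mathcal H_m$. For fixed $\Lambda\ge1$ and all large $T$, $\Lambda$-accuracy on $\mathcal H_m$ requires $c_\Lambda T^{p_m}$ rollouts.*

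**Theorem 2.5 (Many modes).**

*(a) For every $m\le T/2$, some algorithm is $2$-accurate on all instances with $\exp(C\sqrt T\log^{3/2}T)$ rollouts. Here $C$ does not depend on $m$.*

*(b) If $\sigma T\ge3600$ and $m=1+\lfloor\sqrt{\sigma T}/30\rfloor$, then $2$-accuracy on $\mathcal H_m$ requires more than $4^{m-1}/32$ rollouts.*

We write $w=S'$. Comparing coefficients gives a bound that we use repeatedly:

$$0\le S^{(j+1)}(x)\le T\,S^{(j)}(x)\qquad(x\ge0,\ j\ge0).\tag{1}$$

## ORGANIZATION OF THE REMAINING SECTIONS

- Section A gives an example on which stochastic logarithmic mapping misses the optimum.
- Section B compares our results with earlier work.
- Section C proves the lower bounds.
- Section D gives the algorithms and proves the upper bounds.

## A EXAMPLE ON THE BIAS OF LOGARITHMIC MAPPING

Take unit weights, $\zeta_k=0$, and $\xi_k$ uniform on $[-\sigma,\sigma]$ for any $\sigma\in(0,\frac14]$. Let

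$$\phi_1=\phi_2=1-\gamma+\theta^2+\theta,\qquad\phi_3=1-\gamma+\theta^2-\theta.$$

The log-mapped method steps against a mini-batch average of $\nabla v_T/v_T$. Its learning rates are positive and deterministic, with $\sum\eta_l=\infty$ and $\sum\eta_l^2<\infty$.

**Proposition A.1.** *There are $\gamma\in(0,\frac14]$ and $T_0$ such that, for all $T\ge T_0$, every batch size and every starting point, almost surely $V_T(\theta_l)\ge(1+2\gamma)^T$ infinitely often. In contrast, $V_T(\theta_*)\le3/\gamma$.*

*Proof.* By (1), $|\nabla v_T/(Tv_T)|\le3$ on $\mathcal B$. Let $k^*$ index the largest $\xi_k$. As $T\to\infty$ and $\gamma,\theta\to0$ jointly, the ratio $\nabla v_T/(Tv_T)$ tends almost surely to

$$\mathbf 1\{\xi_{k^*}>0\}\,\frac{\phi_{k^*}'(0)}{1+\xi_{k^*}}.$$

The index $k^*$ is uniform and independent of $\max_k\xi_k$, and the three slopes are $1,1,-1$. So the limit has positive mean. By dominated convergence, there are $\gamma$ and $T_0$ such that $\mathbb E[\nabla v_T/v_T]\ge cT$ whenever $|\theta|\le3\gamma$ and $T\ge T_0$.

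The centered parts of the steps taken from this interval sum to an $L^2$-bounded martingale, which converges. If the iterates eventually stayed in the interval, their drift would therefore send them to $-\infty$, a contradiction. Hence they lie outside it infinitely often, and there $F\ge1+2\gamma$. Finally, $V_T(0)\le3/\gamma$. □

The argument applies with or without projection onto $\mathcal B$. The proof of Theorem E.9 treats $\nabla v_T/v_T$ as unbiased for $\nabla\log V_T$, and this is the step that fails.

## B COMPARING OUR BOUNDS WITH EARLIER WORK

Recent work studies the noise of the REINFORCE estimator (Han & Yang, 2026), lower bounds for finding stationary policies (Paczolay et al., 2026), and control in which expected log-growth is itself the objective (Pan et al., 2026). Arjevani et al. (2020) study the price of missing labels when minimizing an average of functions. These works use other observation models and do not give the horizon exponents above.

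The closest results are statistical. Heinrich & Kahn (2018) and Wu & Yang (2020) determine rates for finite mixtures. For $m$ equally weighted atoms, Hundrieser et al. (2025) obtain the recovery rate $N^{-1/(2m)}$, with faster local rates when clusters are separated. Recovering all modes to accuracy $1/T$ at their global rate would take $T^{2m}$ samples. Theorem 2.4 shows that optimization is strictly cheaper, without any separation assumption. Our lower bounds must also hold at every policy that an adaptive learner might query.

We borrow several techniques:

- Lemma C.1 is the moment-tensor argument of Bandeira, Rigollet & Weed (2017), with constants tracked for the permutation group.
- Fitting a valid configuration to estimated moments, and comparing configurations by interpolation, follow Wu & Yang. Hundrieser et al. use elementary symmetric polynomials for equal weights.
- The outer iteration in Section D.3 is based on the gradient method for minimax problems (Nesterov, 2004, §2.3).
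- The low-degree approximation of $x^t$ is due to Newman & Rivlin (1976). We use the form in Sachdeva & Vishnoi (2014).

The main new ingredients are the hard instances and the comparison inequalities in Lemmas D.2 and D.3.

## C LOWER BOUNDS ON UNSTABLE RL

### C.1 Indistinguishable modes

For $z\in(\mathbb R^2)^r$, let $\mathbb P_z$ be the law of its $r$ points after adding independent $\mathcal N(0,\sigma^2I_2)$ noise and applying a uniform random permutation $\pi$.

**Lemma C.1.** *Suppose $\|z_k\|,\|\tilde z_k\|\le\rho\le\sigma$ and $\|z_k-\tilde z_k\|\le\delta$ for all $k$. If $r\ge2$, suppose also that $\sum_k\tilde z_k=0$ and that all permutation-invariant polynomials of degree below $r$ agree at $z$ and $\tilde z$. Then*

$$\mathrm{KL}(\mathbb P_z\|\mathbb P_{\tilde z})\le(4/\sigma)^{2r}\rho^{2r-2}\delta^2.$$

*Proof.* Rescale so that $\sigma=1$. For $r=1$, the divergence is at most $\delta^2/2$. For $r\ge2$, the density of $\mathbb P_z$ relative to the standard Gaussian is

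$$f_z(y)=\mathbb E_\pi\exp(\langle y,z_\pi\rangle-\|z\|^2/2).$$

Since $\mathbb E_\pi\tilde z_\pi=0$, Jensen's inequality gives $f_{\tilde z}\ge e^{-r/2}$. Put $M_j=\mathbb E_\pi z_\pi^{\otimes j}$ and define $\tilde M_j$ likewise. Under the standard Gaussian,

$$\mathbb E[f_zf_{\tilde z}]=\mathbb E_{\pi,\pi'}e^{\langle z_\pi,\tilde z_{\pi'}\rangle}=\sum_j\langle M_j,\tilde M_j\rangle/j!.$$

For $j<r$, we have $M_j=\tilde M_j$ by hypothesis. For $j\ge r$, telescoping gives $\|M_j-\tilde M_j\|\le jr^{j/2}\rho^{j-1}\delta$. Therefore

$$\mathrm{KL}\le\chi^2\le e^{r/2}\sum_{j\ge r}\frac{\|M_j-\tilde M_j\|^2}{j!}\le e^{r/2}\rho^{2r-2}\delta^2\sum_j\frac{j^2r^j}{j!}.$$

The last sum equals $r(r+1)e^r$, and $r(r+1)e^{3r/2}\le16^r$. □

In $\mathcal H_m$, a rollout is a function of the unordered pairs $(\hat a_k,\hat g_k)$. The lemma thus bounds the divergence between the rollouts of two instances. We may first translate all pairs by a common vector, and we may reveal separately any mode that the instances share.

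Suppose this divergence is at most $\kappa$ at every $\theta$. If $N\kappa\le1/8$, the chain rule and Pinsker's inequality bound the total variation distance between the two laws of $\hat\theta$ by $1/4$. For every measurable set $E$, it follows that

$$\max\{\mathbb P(\hat\theta\in E),\ \tilde{\mathbb P}(\hat\theta\notin E)\}\ge3/8.\tag{2}$$

Our instances use the numbers

$$t_k(s)=\cos\frac{s+2\pi k}{r},\qquad k=1,\dots,r.$$

They are the roots of $\mathrm{Ch}_r(x)-\cos s$, where $\mathrm{Ch}_r$ is the Chebyshev polynomial. Only the constant coefficient depends on $s$. Hence every symmetric polynomial in the $t_k$ of degree below $r$ is independent of $s$, and $\sum_kt_k=0$ for $r\ge2$.

### C.2 Distance to the optimum

*Proof of Theorem 2.3(b).* Take $r=m$, $\beta=\sigma/(8T)$ and $s\in[\pi/3,2\pi/3]$. Define

$$\phi_k(\theta)=1-2\beta+\theta^2+\beta t_k(s)(1+\theta).$$

These instances lie in $\mathcal H_m$, with $\theta=0$ stabilizing. We first bound how fast $\theta_*$ moves with $\lambda=\cos s$.

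The roots are distinct, and $dt_k/d\lambda=2^{1-m}/\prod_{i\ne k}(t_k-t_i)$. For a polynomial $f$, the mean value theorem for divided differences gives

$$\frac d{d\lambda}\sum_kf(t_k)=2^{1-m}f'[t_1,\dots,t_m]=\frac{2^{1-m}f^{(m)}(\tau)}{(m-1)!}\tag{3}$$

for some $\tau\in[-1,1]$. We have $\partial_\theta V_T=\sum_kf(t_k)$ with

$$f(t)=(2\theta+\beta t)\,w(x),\qquad x=1-2\beta+\theta^2+Bt,\qquad B=\beta(1+\theta).$$

All terms have the sign of $\theta$ when $|\theta|>\beta/2$, so $|\theta_*|\le\beta/2$. At $\theta=\theta_*$ and for $|t|\le1$,

$$|2\theta+\beta t|\le2\beta,\qquad\beta/2\le B\le3\beta/2,\qquad1-\tfrac1{2T}\le x\le1.$$

Using (1) and $2BT\le3/8$, we get

$$f^{(m)}(t)=m\beta B^{m-1}S^{(m)}(x)+(2\theta+\beta t)B^mS^{(m+1)}(x)\ge\tfrac12\beta B^{m-1}S^{(m)}(x).$$

Since $x^T\ge\frac12$, we have $S^{(m)}(x)\ge\frac12m!\binom{T+1}{m+1}\ge cT^{m+1}$. So (3) yields $\partial_\lambda\partial_\theta V_T\ge cT$. On the other hand,

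$$0<\partial_\theta^2V_T\le m(2T^2+4\beta^2T^3)\le3mT^2.$$

By the implicit function theorem, $d\theta_*/d\lambda\le-c/T$.

Now compare $s=\pi/2$ with $s=\pi/2+h$, where $0<h\le\frac12$. The two minimizers are at least $ch/T$ apart. After subtracting $(1-2\beta+\theta^2,2\theta)$, the value–gradient pairs at any query $\theta$ are $\beta t_k(s)(1+\theta,1)$. Lemma C.1 applies with $\rho=3\beta$ and $\delta=3\beta h$, and gives $\kappa=(3/(2T))^{2m}h^2$.

Choose $h=\frac13(2T/3)^m/\sqrt N$, which is at most $\frac12$ because $N\ge T^{2m}$. Then $N\kappa\le1/8$. Apply (2) to a half-line ending midway between the minimizers. On one of the instances, the mean squared error is at least $ch^2/T^2\ge cT^{2m-2}/N$. □

### C.3 Growth rate and cost

*Proof of Theorems 2.4(b) and 2.5(b).* **The case $m\ge3$.** Let $r=m-1$ and $\Lambda\ge1$. Choose $\gamma>0$ with $R:=r^2\gamma\le\sigma/8$, and put $u=\gamma/(4\Lambda)$. For $s\in\{0,\pi\}$, define

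$$\phi_k=1-u+\theta^2+\theta-R(1-t_k(s))\quad(k\le r),\qquad\phi_m=1+\theta^2-\theta.$$

These functions obey the bounds in the definition of $\mathcal H_m$. We use $S(x)\le1/(1-x)$ on $[0,1)$ and the standard identities

$$\sum_{k<r}\frac1{1-t_k(0)}=\frac{r^2-1}6,\qquad\sum_{k\le r}\frac1{1-t_k(\pi)}=\frac{r^2}2.$$

For $s=0$, evaluate at $\theta=u/2$. There $1-\phi_m\ge u/3$ and $1-\phi_k\ge u/3+R(1-t_k(0))$ for $k\le r$. Thus

$$F_*\le1-u/3,\qquad V_T(\theta_*)\le\frac6u+\frac1{6\gamma}\le\frac7u.$$

Every $\theta\ge u$ has $\phi_r(\theta)\ge1$, so $F(\theta)-F_*\ge u/3$ and $V_T(\theta)\ge T+1$.

For $s=\pi$, evaluate at $\theta=\gamma$. Since $r\ge2$,

$$R(1-t_k(\pi))\ge r^2\gamma(1-\cos(\pi/r))\ge4\gamma.$$

Hence $1-\phi_k\ge R(1-t_k(\pi))/2$ for $k\le r$, and $1-\phi_m\ge\gamma/2$. Thus

$$F_*\le1-\gamma/2,\qquad V_T(\theta_*)\le3/\gamma.$$

Every $\theta<u$ has $\phi_m(\theta)\ge1-u$, so $F(\theta)-F_*\ge u$ and $V_T(\theta)\ge(1-e^{-Tu})/u$.

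The instances share the last mode. After a common translation, their other pairs are $(Rt_k(s),0)$. Lemma C.1 with $\rho=R$ and $\delta=2R$ gives $\kappa=4(4R/\sigma)^{2r}$. By (2), the output lies on the wrong side of $u$ with probability at least $3/8$, on one of the instances, whenever

$$N\le\frac1{32}\Big(\frac\sigma{4r^2\gamma}\Big)^{2r}.\tag{4}$$

Taking $\Lambda=1$ and $\gamma=\frac\sigma{8r^2}(32N)^{-1/(2r)}$ proves the bound on $F$.

For the cost, take $\gamma=28\Lambda^2/T$, so that $u=7\Lambda/T$. Then $T+1>7\Lambda/u$ and $(1-e^{-Tu})/u>3\Lambda/\gamma$. An output on the wrong side therefore has cost above $\Lambda V_T(\theta_*)$. By (4), $\Lambda$-accuracy requires

$$N>\frac1{32}\Big(\frac{\sigma T}{112\Lambda^2r^2}\Big)^{2r}\qquad\text{whenever }\sigma T\ge224\Lambda^2r^2.\tag{5}$$

This proves Theorem 2.4(b) for $m\ge3$. For $\Lambda=2$ and $r=\lfloor\sqrt{\sigma T}/30\rfloor\ge2$, the condition in (5) holds and the base is at least $2$. This proves Theorem 2.5(b).

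**The case $m\le2$.** For $0<\nu\le\sigma/8$ and $s\in\{-1,1\}$, take

$$\phi_1=1+\theta^2-2s\nu\theta\quad(m=1),\qquad\phi_{1,2}=1-2\nu^2+\theta^2\pm2\nu(\theta-s\nu)\quad(m=2).$$

All modes equal $1-\nu^2$ at $\theta=s\nu$, so $F_*\le1-\nu^2$ and $V_T(\theta_*)\le2/\nu^2$. If $s\theta\le0$, then $F(\theta)\ge1$ and $V_T(\theta)\ge T+1$.

After a common translation, Lemma C.1 applies with $\rho=4\nu$. We may take $\delta=6\nu$ for $m=1$ and $\delta=4\nu^2$ for $m=2$. In both cases $\kappa\le C\nu^{2p_m}$. Apply (2), with $\nu^2=cN^{-1/p_m}$ for the bound on $F$ and with $\nu^2=2\Lambda/T$ for the cost. □

## D MATCHING UPPER BOUNDS ON UNSTABLE RL

### D.1 An unbiased statistic

**Lemma D.1.** *Almost surely, a rollout determines the unordered set of triples $(d_k,\hat a_k,\hat g_k)$.*

*Proof.* This is Prony's argument. The $\hat a_k$ are distinct almost surely. Two measures with $m$ atoms and the same moments $c_0,\dots,c_{2m-1}$ coincide, because Vandermonde matrices are invertible. The vectors $\nabla c_1,\dots,\nabla c_m$ then determine the $\hat g_k$ through another Vandermonde system. □

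Partition the modes into *groups* $J$ of equal weight. Groups can be matched across rollouts by their weights. For a configuration $z=(a_k,g_k)_{k\le m}$, let $\Pi(z)$ be the list of symmetrized tensors

$$\Pi_J(z)=\operatorname{Sym}\bigotimes_{k\in J}(1,a_k,g_k),$$

with the Euclidean norm. Pairing $\Pi_J(z)$ with $(x,-1,-y)^{\otimes|J|}$ gives $\prod_{k\in J}(x-a_k-\langle g_k,y\rangle)$, the characteristic polynomial of the linearized modes.

Let $z$ be the true configuration at a query $\theta$. A rollout determines $\Pi(\hat z)$. Independence across modes gives $\mathbb E\Pi(\hat z)=\Pi(z)$ and $\mathbb E\|\Pi(\hat z)\|^2\le C$.

Put $L=2L_1$ and define the quadratic models

$$\psi_k(y)=a_k+\langle g_k,y-\theta\rangle+\tfrac L2\|y-\theta\|^2.$$

Smoothness and strong convexity give, on $\mathcal B$,

$$\phi_k(y)\le\psi_k(y)\le\phi_k(y)+\tfrac{L-\alpha}2\|y-\theta\|^2.\tag{6}$$

Call a configuration $\tilde z$ with the same weights *admissible* if $\tilde a_k\in[\underline C,\overline C]$, $\|\tilde g_k\|\le L_2$, and its models $\tilde\psi_k$ are nonnegative on $\mathcal B$. The admissible set is compact and contains $z$.

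Given $b$ rollouts, average $\Pi(\hat z)$ and choose an admissible $\tilde z$ whose tensors are closest to the average. By the triangle inequality,

$$\varepsilon:=\|\Pi(\tilde z)-\Pi(z)\|\quad\text{satisfies}\quad\mathbb E\varepsilon^2\le C/b.\tag{7}$$

### D.2 Two comparison inequalities

Consider lists of at most $m$ scalar lines $\ell_k(h)=a_k+g_kh$ with coefficients bounded by $C$. Write $\|\ell_k\|=|a_k|+|g_k|$. Call two lists of equal length *$\varepsilon$-close* if the coefficients of

$$P(x,h)=\prod_k(x-\ell_k(h))\qquad\text{and}\qquad\tilde P(x,h)=\prod_k(x-\tilde\ell_k(h))$$

differ by $O(\varepsilon)$. Closeness is preserved by joining lists, by a bounded shift of $h$, and by adding a common line with bounded coefficients. In (7), the restrictions of the linearized modes to any unit-speed line starting in $\mathcal B$ are $\varepsilon$-close within each group.

For close lists and every $i$,

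$$\prod_k\|\tilde\ell_i-\ell_k\|\le C\varepsilon,\qquad\prod_k\|\ell_i-\tilde\ell_k\|\le C\varepsilon.\tag{8}$$

Indeed, $\prod_k(\tilde\ell_i-\ell_k)(h)=(P-\tilde P)(\tilde\ell_i(h),h)$ has coefficients $O(\varepsilon)$. By homogeneity and compactness, the product of the norms of at most $m$ lines is at most $C$ times the coefficient norm of their product. The second bound is symmetric.

**Lemma D.2.** *Suppose two lists of $m$ weighted lines are $\varepsilon$-close within each group, and $a_k,\tilde a_k\ge0$. Put*

$$Z=\sum_kd_kw(a_k),\qquad G=\frac1Z\sum_kd_kw(a_k)g_k,\tag{9}$$

*and define $\tilde Z,\tilde G$ likewise. Then $|G-\tilde G|\le CT^{m-1}\varepsilon$.*

*Proof.* By symmetry, assume $\tilde Z\ge Z$. Subtract $G$ from all slopes in both lists, so that $G=0$.

Fix a group $\{1,\dots,r\}$ of weight $d$, with polynomial $P$. Let $W$ be the largest value of $w$ at its nodes $a_k,\tilde a_k$. Then $dW\le\tilde Z$. By (1), every divided difference of $w$ of order $j$ at these nodes lies in $[0,T^jW]$.

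Newton interpolation, with repeated nodes allowed, gives

$$w(x)=Q(x)+P(x,0)\,w[a_1,\dots,a_r,x].$$

Here $Q$ has degree below $r$ and coefficients $O(T^{r-1}W)$. By Newton's identities, $\sum_k\ell_k^j-\sum_k\tilde\ell_k^j$ has coefficients $O(\varepsilon)$ for $1\le j\le r$. Its coefficient of $h$ shows that $\sum_ka_k^{j-1}g_k-\sum_k\tilde a_k^{j-1}\tilde g_k=O(\varepsilon)$. Consequently,

$$\sum_{k\le r}\big(w(\tilde a_k)\tilde g_k-w(a_k)g_k\big)=O(T^{r-1}W\varepsilon)+\sum_{k\le r}\tilde g_kP(\tilde a_k,0)\,w[a_1,\dots,a_r,\tilde a_k].\tag{10}$$

We show that each term of the last sum is $O(T^{m-1}W\varepsilon)$. If $r<m$, this follows from $|P(\tilde a_k,0)|\le C\varepsilon$.

If $r=m$, then $0=G$ is a convex combination of $g_1,\dots,g_m$. So some $i$ satisfies $|\tilde g_k|\le|\tilde g_k-g_i|$, and (8) gives

$$|\tilde g_kP(\tilde a_k,0)|\le|\tilde a_k-a_i|\cdot|\tilde g_k-g_i|\prod_{j\ne i}|\tilde a_k-a_j|\le C\varepsilon|\tilde a_k-a_i|.$$

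The product $(\tilde a_k-a_i)\,w[a_1,\dots,a_m,\tilde a_k]$ is a difference of two divided differences of order $m-1$. Its absolute value is therefore at most $T^{m-1}W$, as required.

Multiplying (10) by $d$ and summing over groups gives $|\tilde Z\tilde G|\le CT^{m-1}\varepsilon\tilde Z$. □

**Lemma D.3.** *For two $\varepsilon$-close lists of $m$ lines, let $H=\max_k\ell_k-\max_k\tilde\ell_k$. Then*

$$|H(h)-H(0)|\le C\big(\varepsilon^{2/p_m}+\varepsilon^{1/p_m}h\big)\qquad(0\le h\le2).$$

*Proof.* The cases $m=1$ and $\varepsilon=0$ are immediate. Otherwise set $\gamma=K\varepsilon^{2/p_m}$ for a large constant $K$. If $\gamma\ge1$, the result follows from boundedness. So assume $\gamma<1$. Since $p_m=\max\{m+1,2m-2\}$ for $m\ge2$,

$$\varepsilon\le K^{-1}\min\{\gamma^{m-1},\gamma^{(m+1)/2}\}.\tag{11}$$

We claim that $|H|\le\gamma$ on every affine piece of $H$ in $[0,2]$ whose slope exceeds $\sqrt\gamma$ in absolute value. There are at most $2m$ pieces. The claim thus gives $|H(h)-H(0)|\le4m\gamma+\sqrt\gamma\,h$, which proves the lemma.

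Suppose the claim fails. In what follows, $C$ does not depend on $K$. Shift the offending point to $h=0$ and exchange the lists if necessary. There are then lines $\ell_i$ and $\tilde\ell_j$, each maximal in its list at $0$, with

$$\delta:=a_i-\tilde a_j>\gamma,\qquad|g_i-\tilde g_j|>\sqrt\gamma.$$

In particular, $a_i-\tilde a_k\ge\delta$ for all $k$. We use (8) and (11) three times.

1. In $\prod_k\|\ell_i-\tilde\ell_k\|$, every factor is at least $\gamma$, and factor $j$ is at least $\sqrt\gamma$. So for $k\ne j$,
$$\|\ell_i-\tilde\ell_k\|\le C\varepsilon/\gamma^{m-3/2}\le\sqrt\gamma/4.$$
2. Some line $\ell$ of the first list satisfies $\|\ell-\tilde\ell_j\|\le(C\varepsilon)^{1/m}\le\sqrt\gamma/4$. Comparing slopes gives $\|\ell-\tilde\ell_k\|\ge\sqrt\gamma/2$ for $k\ne j$.
3. Applying (8) to $\ell$ now gives
$$\|\ell-\tilde\ell_j\|\le C\varepsilon/\gamma^{(m-1)/2}\le C\delta/K.$$

Put $a=\ell(0)$. For large $K$ we have $|a-a_i|\le2\delta$, and hence $|a-\tilde a_k|\le3(a_i-\tilde a_k)$ for all $k$. Let $U(x)=\tilde P(x,0)-P(x,0)$. Both $a_i$ and $a$ are roots of $P(\cdot,0)$, so

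$$U(a_i)=\prod_k(a_i-\tilde a_k)\ge\delta^m,\qquad|U(a)|=\prod_k|a-\tilde a_k|\le\frac{3^{m-1}C}K\,U(a_i)\le\frac{U(a_i)}2.$$

The coefficients of $U$ are $O(\varepsilon)$. Hence $\delta^m/2\le|U(a_i)-U(a)|\le C\varepsilon\delta$. This gives $\gamma^{m-1}\le C\varepsilon$, which contradicts (11) for large $K$. □

### D.3 Convergence for a fixed number of modes

Let $q=\sqrt{1-\alpha/L}\in(0,1)$ and $\theta_0=0$. At step $l$, make $b_l=\lceil q^{-l}\rceil$ rollouts at $\theta_l$ and fit $\tilde z$ as in Section D.1. Denote its error by $\varepsilon_l$. Then use one of the updates

$$\text{(V)}\quad\theta_{l+1}=\arg\min_{y\in\mathcal B}\sum_kd_kS(\tilde\psi_k(y)),\qquad\quad\text{(F)}\quad\theta_{l+1}=\arg\min_{y\in\mathcal B}\max_k\tilde\psi_k(y).$$

Output the last iterate $\theta_l$ that the budget allows. Since $N<\sum_{j\le l}b_j$, we have $q^l\le C/N$.

*Proof of Theorem 2.3(a).* Use (V). Write $y=\theta_{l+1}$ and $\delta_l=\|\theta_l-\theta_*\|$. Let $\omega_k$ be probabilities proportional to $d_kw(\psi_k(y))$, and put $G=\sum_k\omega_k\nabla\psi_k(y)$. Define $\tilde G$ from the fitted models in the same way.

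In any direction, the tangent lines of the models at $y$ differ from the linearized modes by a common line. Lemma D.2 therefore gives $\|G-\tilde G\|\le\Delta_l:=CT^{m-1}\varepsilon_l$. Optimality of $y$ gives $\langle\tilde G,\theta_*-y\rangle\ge0$.

By (6), $\sum_kd_kS(\psi_k(y))\ge V_T(y)\ge V_T(\theta_*)$. Convexity of $S$ on $[0,\infty)$ then implies

$$\sum_k\omega_k\big(\phi_k(\theta_*)-\psi_k(y)\big)\le0.$$

Expanding the quadratics about $y$ and using (6) once more, we obtain

$$\tfrac L2\delta_{l+1}^2-\Delta_l\delta_{l+1}\le\sum_k\omega_k\big(\psi_k(\theta_*)-\psi_k(y)\big)\le\tfrac{L-\alpha}2\delta_l^2.$$

Hence $\delta_{l+1}\le q\delta_l+2\Delta_l/L$. By (7) and Minkowski's inequality,

$$(\mathbb E\delta_l^2)^{1/2}\le q^l+CT^{m-1}\sum_{j<l}q^{l-1-j}q^{j/2}\le CT^{m-1}q^{l/2}.$$

Together with $q^l\le C/N$, this proves the bound. □

*Proof of Theorem 2.4(a).* Use (F), and put $M=\max_k\psi_k$ and $\tilde M=\max_k\tilde\psi_k$. Their common quadratic term cancels in $M-\tilde M$. For $y\in\mathcal B$ and $h=\|y-\theta_{l+1}\|$, strong convexity of $\tilde M$ and Lemma D.3 give

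$$M(y)-M(\theta_{l+1})\ge\tfrac L2h^2-C\big(\varepsilon_l^{2/p_m}+\varepsilon_l^{1/p_m}h\big)\ge-C\varepsilon_l^{2/p_m}.$$

Let $\theta_F$ minimize $F$. Take $y=(1-\tau)\theta_l+\tau\theta_F$ with $\tau=\alpha/L$. Since $(L-\alpha)\tau^2=\alpha\tau(1-\tau)$, inequality (6) and strong convexity of $F$ give $M(y)\le(1-\tau)F(\theta_l)+\tau F_*$. As $F\le M$,

$$F(\theta_{l+1})-F_*\le q^2(F(\theta_l)-F_*)+C\varepsilon_l^{2/p_m}.$$

By (7) and Jensen's inequality, $\mathbb E\varepsilon_l^{2/p_m}\le Cq^{l/p_m}$. Summing the recursion gives $\mathbb EF(\theta_l)-F_*\le Cq^{l/p_m}\le CN^{-1/p_m}$.

For equal weights, (1) implies

$$\frac{V_T(\theta)}{V_T(\theta_*)}\le\frac{mS(F(\theta))}{S(F_*)}\le m\,e^{T(F(\theta)-F_*)}.$$

Markov's inequality now gives $\Lambda$-accuracy with $C_\Lambda T^{p_m}$ rollouts for each $\Lambda>m$. □

### D.4 Convergence for many modes

*Proof of Theorem 2.5(a).* Constants in this proof do not depend on $m$. We estimate only the symmetric statistics of degree at most $D$, with $D$ chosen below.

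**Estimating moments.** Make $\mathbb R\times\mathbb R^n$ a commutative algebra by setting $(a,g)(a',g')=(aa',ag'+a'g)$. The norm $|a|+\|g\|$ is submultiplicative. Within a group, let $e_j$ and $s_j$ be the elementary symmetric polynomials and power sums of the pairs $(a_k,g_k)$. Thus

$$s_j=\Big(\sum_ka_k^j,\ j\sum_ka_k^{j-1}g_k\Big).$$

The value $\hat e_j$ computed from a rollout is unbiased, by independence. For a suitable $K=Cm\ge1$, we have $\mathbb E\|\hat e_j\|^2\le K^{2j}$, and admissible configurations satisfy $\|e_j\|,\|s_j\|\le K^j$ for $j\ge1$.

Average the $\hat e_j$ over $b$ rollouts. Choose an admissible $\tilde z$ minimizing the sum of the distances to these averages, over all groups and $j\le D$. The largest error $\varepsilon=\max\|e_j-\tilde e_j\|$ then satisfies

$$\mathbb E\varepsilon\le4mDK^D/\sqrt b.$$

Newton's identity $s_j=\sum_{i=1}^{j-1}(-1)^{i-1}e_is_{j-i}+(-1)^{j-1}je_j$ gives

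$$\|s_j-\tilde s_j\|\le\sum_{i=1}^{j-1}K^i\|s_{j-i}-\tilde s_{j-i}\|+2jK^j\varepsilon.$$

By induction, $\|s_j-\tilde s_j\|\le(4K)^j\varepsilon$ for $j\le D$.

**Estimating the gradient direction.** If $Y$ is a sum of $t\le T$ independent random signs, then $x^t=\mathbb E\,\mathrm{Ch}_{|Y|}(x)$. Discard the terms with $|Y|\ge D$. The resulting polynomial has degree below $D$, and its absolute coefficients sum to at most $3^D$. By Hoeffding's inequality, its error on $[-1,1]$ is at most $2e^{-D^2/(2T)}$.

Let $A\ge\underline C$ be the largest of the $a_k,\tilde a_k$ in a group. Apply this approximation to each term of

$$w(x)=\sum_{t<T}(t+1)A^t(x/A)^t.$$

We get a polynomial of degree below $D$ whose error on $[0,A]$ is at most $2e^{-D^2/(2T)}w(A)$. Its absolute coefficients sum to at most $C^Dw(A)$.

Define $Z,G,\tilde Z,\tilde G$ by (9), now with vector gradients. By symmetry, assume $\tilde Z\ge Z$, so that $d\,w(A)\le\tilde Z$ in each group. Summing over groups gives

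$$|Z-\tilde Z|+\|ZG-\tilde Z\tilde G\|\le C\big(me^{-D^2/(2T)}+(Cm)^{D+1}\varepsilon\big)\tilde Z.$$

Since $\|G\|\le L_2$, it follows that

$$\|G-\tilde G\|\le C\big(me^{-D^2/(2T)}+(Cm)^{D+1}\varepsilon\big).$$

Let $\eta=c_0/T^2$ for a small constant $c_0$. As $m\le T$, we can choose $D=O(\sqrt{T\log T})$ and then $b=\exp(O(D\log T))$ so that $\mathbb E\|G-\tilde G\|\le\eta$.

**Descending.** Convexity of $S$ and strong convexity of the modes give

$$0\ge V_T(\theta_*)-V_T(\theta)\ge Z\Big(\langle G,\theta_*-\theta\rangle+\tfrac\alpha2\|\theta-\theta_*\|^2\Big).$$

Let $\theta_{l+1}$ be the projection of $\theta_l-\eta\tilde G$ onto $\mathcal B$, using a fresh batch at each step. Since $\|\tilde G\|\le L_2$,

$$\mathbb E\|\theta_{l+1}-\theta_*\|^2\le(1-\alpha\eta)\,\mathbb E\|\theta_l-\theta_*\|^2+(4+L_2^2)\eta^2.$$

After $\lceil\eta^{-2}\rceil$ steps, the mean squared distance is at most $C\eta$, with $C$ independent of $c_0$. By (1), $\log V_T$ is $L_2T$-Lipschitz. Markov's inequality gives $2$-accuracy when $c_0$ is small. The total number of rollouts is $b\lceil\eta^{-2}\rceil=\exp(O(\sqrt T\log^{3/2}T))$. □

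Comparing the two sides, the exponents for fixed $m$ in Theorems 2.3 and 2.4 cannot be improved in the stated ranges. In Theorem 2.5, a factor $\log^{3/2}T$ remains in the exponent. The lower bounds also cover learners that see only the total cost and its gradient. Our upper bounds use the individual stage costs, and we have not shown that totals alone attain them.
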